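# A Conservation Law Gives a Short Convergence Proof for In-Context Reinforcement Learning with Policy Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the training of a linear self-attention block for in-context reinforcement learning (ICRL). Liang and Lai (2026) proved that when the block imitates SARSA or actor-critic updates, gradient flow converges locally and exponentially to a curve of exact implementations. We give a simpler, self-contained proof of their theorem, with the same hypotheses and constants. The flow conserves the difference between the squared norms of two parameter blocks, and exactly one point of the curve has the conserved value. We show that the distance to this fixed point contracts. The argument needs no upper bound on the loss or its gradient, no path-length estimate, and no Cauchy argument. It also gives the limit in closed form, and a faster rate from a larger set of initializations.

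## 1 Introduction

In-context learning allows a trained model to adapt to a task through its input alone. For linear regression, linear attention can carry out a gradient step on the examples in the prompt (von Oswald et al., 2023), and gradient flow provably finds weights of this kind (Zhang et al., 2024).

In ICRL the prompt is a trajectory, and the model must carry out a reinforcement learning update. Wang et al. (2025) treat policy evaluation. Liang and Lai (2026) treat policy improvement: they construct weights that implement SARSA and actor-critic, and their main theorem shows that training converges locally to such weights. The difficulty is that the optimal weights can be rescaled, so they form a curve and no minimizer is isolated. This suggests a question:

> *Can we name the limit of training in advance, and then argue as if it were an isolated minimizer?*

The proof of Liang and Lai, which is the only one we know, finds the limit last. It establishes a Polyak–Łojasiewicz (PL) inequality on a tube around the curve, two-sided bounds on the loss, and an upper bound on the gradient. It also uses, without proof, that normal displacement in the tube equals distance to the curve. It then integrates the speed of the flow to keep the trajectory in the tube, obtains a limit from the Cauchy criterion, and shows that this limit lies on the curve.

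In this work we find the limit first, using the classical conservation of norm imbalance (Du et al., 2018). On a level set of the imbalance, one inequality shows that the distance to the predicted limit decreases. Confinement, convergence and the rate all follow from it.

We make three contributions:

- **A simpler proof.** We prove Theorem 3.2 of Liang and Lai (2026) at full strength (Theorem 3.2), along with its actor-critic version (Theorem 3.3). We assume only linear algebra and elementary facts about differential equations.
- **An explicit limit.** The limit is a closed-form function of the initialization, and the distance to it decreases monotonically (Theorem 3.1).
- **Better constants.** With $d$ features, the guaranteed rate improves by a factor of at least $\frac49(d+1)(2d+1)$. The admissible initialization radius improves by a factor of at least $\frac15(d+1)^2(2d+1)^2$.

**Additional related work:** Appendix A describes the closest results and the ideas we borrow.

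## 2 Preliminaries

Matrices and pairs of matrices carry the Frobenius inner product. Semicolons denote vertical stacking.

### 2.1 Transformer architecture

A linear self-attention block with square weight matrices $(P,V)$ maps a prompt $H$ with $n+1$ columns to
$$H_{\rm out}=H+\tfrac1n VHH^\top PH.$$
The output $\mathsf{TF}(H)$ consists of the last $d$ entries of the last column of $H_{\rm out}$. For actor-critic we read the last $d+m$ entries.

### 2.2 SARSA

Let $(s_0,a_0,r_1,\dots,s_n,a_n)$ be a trajectory in a Markov decision process (MDP) with discount $\gamma\in[0,1)$. Let $\phi_i=\phi(s_i,a_i)\in\mathbb R^d$ be its features. With step size $\alpha>0$, batch semi-gradient SARSA updates $w\in\mathbb R^d$ to
$$w_{\rm SARSA}=w+\frac\alpha n\sum_{i=0}^{n-1}\delta_i\phi_i,\qquad \delta_i=r_{i+1}+\gamma w^\top\phi_{i+1}-w^\top\phi_i. \tag{1}$$

### 2.3 Actor-Critic

Here $\phi_i=\phi_V(s_i)\in\mathbb R^d$ are state features, and $\delta_i$ is as in (1). The actor is a softmax policy $\pi_\lambda$ with $\lambda\in\mathbb R^m$ and scores $g_i=\nabla_\lambda\log\pi_\lambda(a_i\mid s_i)$. With step sizes $\alpha,\beta>0$, the update is
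$$(\lambda_{\rm AC};w_{\rm AC})=(\lambda;w)+\frac1n\sum_{i=0}^{n-1}\delta_iD\psi_i,\qquad \psi_i=(\gamma^ig_i;\phi_i),\quad D=\operatorname{diag}(\alpha I_m,\beta I_d). \tag{2}$$

## 3 Main Results

Section 3.1 recalls the SARSA construction of Liang and Lai. Section 3.2 states the convergence results, and Section 3.3 extends them to actor-critic.

### 3.1 Implementing SARSA

A random training sample $z$ consists of an MDP, a feature map, a parameter $w$ and a trajectory. Put $x_i=(\phi_i;\gamma\phi_{i+1};r_{i+1})$ and $\tilde w=(1;w)$. The prompt and the trajectory statistics are
$$H=\begin{bmatrix}x_0&\cdots&x_{n-1}&0\\0&\cdots&0&\tilde w\end{bmatrix},\qquad \hat\Sigma=\frac1n\sum_i x_ix_i^\top,\qquad R=\frac1n\sum_i\phi_ix_i^\top,\qquad b=\frac1n\sum_i\delta_ix_i.$$
Training is gradient flow on
$$\mathcal L=\tfrac12\,\mathbb E\|\mathsf{TF}(H)-w_{\rm SARSA}\|^2.$$
The data are bounded throughout (Assumption 1 below). Hence $\mathcal L$ is a polynomial in the weights, and the flow has unique maximal solutions.

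Split $P$ and $V$ into $2\times2$ blocks according to the two row blocks of $H$. Let $\bar V_{21},\bar V_{22}$ be the last $d$ rows of $V_{21},V_{22}$, and set
$$P^\star=\begin{bmatrix}0&-I_d\\0&I_d\\1&0\end{bmatrix}\in\mathbb R^{(2d+1)\times(d+1)},\qquad V^\star=\begin{bmatrix}\alpha I_d&0&0\end{bmatrix}\in\mathbb R^{d\times(2d+1)}.$$

**Proposition 3.1 (Effective parameters; Liang and Lai).** *Suppose $P_{22}=0$ and $\bar V_{22}=0$. Then*
$$\mathsf{TF}(H)=w+\bar V_{21}\hat\Sigma P_{12}\tilde w,$$
*and gradient flow started from these weights changes only $(P_{12},\bar V_{21})$. If this pair equals $(cP^\star,c^{-1}V^\star)$ with $c\ne0$, the output is $w_{\rm SARSA}$.*

We include the proof in Appendix D.

### 3.2 Training dynamics analysis

As in the original theorem, we initialize $P_{22}$ and $\bar V_{22}$ at zero. Training is then the flow $\dot\theta=-\nabla\mathcal L(\theta)$ on the space $\Theta$ of pairs $\theta=(P_{12},\bar V_{21})$. Write
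$$\bar\theta(c)=(cP^\star,c^{-1}V^\star),\qquad \mathfrak M=\{\bar\theta(c):c>0\}.$$
The branch $c<0$ is covered by the symmetry $\theta\mapsto-\theta$. Fix $I=[c_-,c_+]\subset(0,\infty)$ and let $\mathfrak M_I=\{\bar\theta(c):c\in I\}$. The normal hyperplane at $\bar\theta(c)$ is
$$N_c=\{(U,W)\in\Theta:\langle U,P^\star\rangle=c^{-2}\langle W,V^\star\rangle\}.$$

**Assumption 1 (Richness of training MDPs).** The law of $z$ satisfies the following, for positive constants $B_\phi,B_r,B_{\tilde w},\kappa_{\tilde w},\kappa_R,\kappa_q$ and some $\rho\in[0,1)$.

- (A1) $\|\phi_i\|\le B_\phi$, $|r_i|\le B_r$ and $\|\tilde w\|\le B_{\tilde w}$ almost surely.
- (A2) $\mathbb E[\tilde w\tilde w^\top]\succeq\kappa_{\tilde w}I_{d+1}$.
- (A3) $\mathbb E[R^\top R\mid\tilde w]\succeq\kappa_RI_{2d+1}$.
- (A4) $\mathbb E[bb^\top]\succeq\kappa_qI_{2d+1}$.
- (A5) $\mathbb E\langle RU\tilde w,Wb\rangle\ge-\rho\sqrt{\mathbb E\|RU\tilde w\|^2\;\mathbb E\|Wb\|^2}$ whenever $c\in I$ and $(U,W)\in N_c$.

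These are the conditions of Liang and Lai. They state them for every behavior policy in a class. Their proof, like ours, applies them to the law of $z$ that defines $\mathcal L$. We also keep their constants:
$$B_\Sigma=2B_\phi^2+B_r^2,\qquad C_Q=\tfrac12B_\Sigma B_{\tilde w},$$
$$m_0=(1-\rho)\min\{c_+^{-2}\alpha^2\kappa_R\kappa_{\tilde w},\,c_-^2\kappa_q\},\qquad M_0=B_\Sigma^2B_{\tilde w}^2(c_-^{-2}\alpha^2+2c_+^2).$$

Define the *imbalance* $h(\theta)=\|P_{12}\|^2-\|\bar V_{21}\|^2$. On $\mathfrak M$ it equals $c^2\|P^\star\|^2-c^{-2}\|V^\star\|^2$, which increases strictly from $-\infty$ to $\infty$. So each $\theta$ has a unique *matched optimum* $\theta^\circ\in\mathfrak M$ with $h(\theta^\circ)=h(\theta)$. Explicitly,
$$\theta^\circ=\bar\theta(c),\qquad c^2=\frac{h(\theta)+\sqrt{h(\theta)^2+4\|P^\star\|^2\|V^\star\|^2}}{2\|P^\star\|^2}. \tag{3}$$

**Theorem 3.1 (Contraction to the matched optimum).** *Under Assumption 1, let $\theta^\circ$ be the matched optimum of $\theta(0)$. Suppose that*
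$$\theta^\circ\in\mathfrak M_I\qquad\text{and}\qquad \nu:=\sqrt{m_0}-2C_Q\|\theta(0)-\theta^\circ\|>0.$$
*Then the flow exists for all $t\ge0$, and*
$$\|\theta(t)-\theta^\circ\|\le e^{-\nu^2t}\|\theta(0)-\theta^\circ\|,\qquad \frac{\nu^2}{2}\|\theta(t)-\theta^\circ\|^2\le\mathcal L(\theta(t))\le e^{-2\nu^2t}\mathcal L(\theta(0)).$$

The theorem of Liang and Lai is a consequence. Part (a) below is their statement, and part (b) is the sharper form that our proof gives.

**Theorem 3.2 (Local convergence to the optimal parameter manifold).** *Under Assumption 1, take $0<r<\sqrt{m_0}/(3C_Q)$ and a compact interval $I_0\subset\operatorname{int}I$. Set*
$$\mathcal T_r(I)=\{\bar\theta(c)+\Delta:c\in I,\ \Delta\in N_c,\ \|\Delta\|<r\},\qquad \eta=\operatorname{dist}(\mathfrak M_{I_0},\Theta\setminus\mathcal T_r(I)),$$
$$\mu_r=\frac{(m_0-3C_Q\sqrt{m_0}\,r)^2}{(\sqrt{M_0}+C_Qr)^2},\qquad K_r=\sqrt2B_\Sigma B_{\tilde w}\Big((c_+\sqrt{2d+1}+r)^2+(c_-^{-1}\alpha\sqrt d+r)^2\Big)^{1/2}.$$

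*(a) Suppose that*
$$\operatorname{dist}(\theta(0),\mathfrak M_{I_0})<\min\left(r,\ \frac{\eta}{1+\frac{K_r(\sqrt{M_0}+C_Qr)}{\sqrt2\,\mu_r}}\right). \tag{4}$$
*Then the flow is defined on $[0,\infty)$, stays in $\mathcal T_r(I)$, and has a limit $\theta(\infty)\in\mathfrak M_I$. For all $t\ge0$,*
$$\mathcal L(\theta(t))\le e^{-2\mu_rt}\mathcal L(\theta(0)),\qquad \|\theta(t)-\theta(\infty)\|\le\frac{K_r}{\mu_r}\sqrt{\mathcal L(\theta(0))}\,e^{-\mu_rt}.$$

*(b) Suppose only that $\operatorname{dist}(\theta(0),\mathfrak M_{I_0})<\eta/5$. Then the same conclusions hold with $4m_0/9$ in place of the rate $\mu_r$, and $3/\sqrt{2m_0}$ in place of the prefactor $K_r/\mu_r$. The limit is the matched optimum (3) of $\theta(0)$.*

The idea of the proof is that the prediction and the imbalance are both quadratic in $\theta$, so both factor as differences of squares. The first factorization writes the prediction error as a linear map applied to $\theta-\theta^\circ$. The second shows that $\theta-\theta^\circ$ is exactly orthogonal to the kernel of that map. The flat direction created by rescaling therefore plays no role along the flow. The two theorems are proved in Appendices E and F.

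### 3.3 Extension to Actor-Critic

For actor-critic, use the same form of prompt with
$$x_i=(\phi_i;\gamma\phi_{i+1};r_{i+1};\gamma^ig_i),\qquad \tilde w=(1;\lambda;w),\qquad R=\frac1n\sum_i\psi_ix_i^\top,$$
and use the target (2) in the loss. Let $P^\star$ be the matrix of the map $(y;\lambda;w)\mapsto(-w;w;y;0_m)$. Let $V^\star=DS$, where $S$ is the coordinate selection matrix with $Sx_i=\psi_i$.

In Assumption 1, adjust the dimensions, add $\|g_i\|\le B_g$ to (A1), and replace $R$ by $DR$ in (A5). Add $B_g^2$ to $B_\Sigma$. Replace $\alpha$ by $\min(\alpha,\beta)$ in $m_0$ and by $\max(\alpha,\beta)$ in $M_0$. Replace $\alpha\sqrt d$ by $\sqrt{\alpha^2m+\beta^2d}$ in $K_r$. This is the setting of Theorem I.1 of Liang and Lai.

**Theorem 3.3 (Actor-critic).** *With these definitions, Proposition 3.1 holds with $(\lambda;w)$ in place of $w$ and with target (2). Theorems 3.1 and 3.2 hold as stated.*

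The proof is in Appendix G.

## 4 Conclusion

Near the optimal curve, the initial imbalance determines which implementation of SARSA or actor-critic a linear-attention block learns. Measuring distance to that single point reduces the convergence theorem of Liang and Lai to a contraction estimate, and improves its constants.

### 4.1 Limitations

Like the original theorem, our result is local and concerns population gradient flow for linear attention. Discrete gradient steps do not conserve the imbalance exactly, so they would need a further argument. We also use that the optimal manifold is a curve, so that one conserved number identifies a point on it.

## Appendix A. Additional Related Works

**In-context reinforcement learning.** The model, the assumptions, Proposition 3.1, Theorem 3.2(a) and their actor-critic versions are due to Liang and Lai (2026). Lemma B.1 repeats their way of turning the assumptions into norm bounds. Their proof also pairs the gradient with a displacement from the manifold, using a base point that moves with $\theta$. Mo et al. (2026) prove local convergence to a solution manifold for a different model, a two-layer transformer that implements soft Q-learning.

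**Conservation laws.** Conservation of imbalance is well known (Saxe et al., 2014; Arora et al., 2018; Du et al., 2018). Min et al. (2021) use it to obtain rates for linear networks, and Zhang et al. (2024) use balanced initializations for linear attention. Reading off the limit from the conserved value is also a known idea. For example, Nguyen and Montúfar (2026, Appendix H.1) do so for a product of two scalars, assuming convergence. Our additions are Lemmas B.2 and B.3, which turn this prediction into a convergence proof under Assumption 1.

**Training dynamics.** Bounding path length by a gradient inequality goes back to Łojasiewicz. See Oymak and Soltanolkotabi (2018) and Rebjock and Boumal (2023) for local PL analyses. Lemma B.2 is instead a regularity condition in the style of Candès et al. (2015). In matrix sensing, Tu et al. (2016) obtain such a condition by adding a balancing penalty, and Ma et al. (2021) by realigning the factors at every step. Here the loss is unchanged and the reference point is fixed. Step 1 in the proof of Lemma B.2 is the usual min–max argument for perturbing a singular value, written out directly.

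## Appendix B. Supporting Lemmas

For random vectors, inner products and norms below are those of $L^2$, so $\langle f,g\rangle=\mathbb E[f^\top g]$. For $u=(U,W)$ and $u'=(U',W')$ in $\Theta$, define
$$\mathcal B(u,u')=\tfrac12\big(W\hat\Sigma U'+W'\hat\Sigma U\big)\tilde w\in L^2,\qquad Ju=(U,-W).$$
The map $\mathcal B$ is symmetric and bilinear, and $J$ is a self-adjoint isometry. From the definitions,
$$\mathcal B(u,Ju)=0,\qquad h(u)=\langle u,Ju\rangle,\qquad N_c=(J\bar\theta(c))^\perp. \tag{5}$$
By Proposition 3.1, the prediction error is $e(\theta)=\mathcal B(\theta,\theta)-\mathcal B(\bar\theta,\bar\theta)$ for any $\bar\theta\in\mathfrak M$. Hence
$$\mathcal L(\theta)=\tfrac12\|e(\theta)\|^2,\qquad \langle\nabla\mathcal L(\theta),u\rangle=\langle e(\theta),\mathcal B(2\theta,u)\rangle. \tag{6}$$
The two differences of squares are
$$e(\theta)=\mathcal B(\theta+\theta^\circ,\theta-\theta^\circ),\qquad 0=h(\theta)-h(\theta^\circ)=\langle J(\theta+\theta^\circ),\theta-\theta^\circ\rangle. \tag{7}$$

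**Lemma B.1 (Consequences of richness).** *Under Assumption 1:*

*(i) $\|\mathcal B(u,u')\|\le C_Q\|u\|\|u'\|$ for all $u,u'\in\Theta$.*

*(ii) $\|\mathcal B(2\bar\theta(c),u)\|\ge\sqrt{m_0}\,\|u\|$ for all $c\in I$ and $u\in N_c$.*

**Lemma B.2 (One-point inequality).** *Under Assumption 1, suppose $\theta^\circ\in\mathfrak M_I$. Let $\Delta=\theta-\theta^\circ$ and $0<\nu\le\sqrt{m_0}-2C_Q\|\Delta\|$. Then*
$$\|e(\theta)\|\ge\nu\|\Delta\|,\qquad \langle\nabla\mathcal L(\theta),\Delta\rangle\ge\nu\,\|e(\theta)\|\,\|\Delta\|.$$

**Lemma B.3 (The matched optimum is nearest up to a factor of two).** *For all $\theta\in\Theta$ and $\bar\theta\in\mathfrak M$, we have $\|\theta-\theta^\circ\|\le2\|\theta-\bar\theta\|$.*

## Appendix C. Proof of Supporting Lemmas

### C.1 Proof of Lemma B.1

(i) By (A1), $\|x_i\|^2\le B_\Sigma$, so $\|\hat\Sigma\|\le B_\Sigma$ almost surely. Therefore
$$\|\mathcal B(u,u')\|\le C_Q\big(\|W\|\|U'\|+\|U\|\|W'\|\big)\le C_Q\|u\|\|u'\|,$$
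where the last step is Cauchy–Schwarz.

(ii) We have $V^\star x_i=\alpha\phi_i$ and $x_i^\top P^\star\tilde w=\delta_i$. Thus $V^\star\hat\Sigma=\alpha R$ and $\hat\Sigma P^\star\tilde w=b$, and
$$\mathcal B(2\bar\theta(c),u)=f+g,\qquad f=c^{-1}\alpha RU\tilde w,\quad g=cWb.$$
Conditioning on $\tilde w$ and using (A3) and then (A2) gives $\|f\|^2\ge c^{-2}\alpha^2\kappa_R\kappa_{\tilde w}\|U\|^2$. By (A4), $\|g\|^2\ge c^2\kappa_q\|W\|^2$. By (A5),
$$\|f+g\|^2\ge\|f\|^2+\|g\|^2-2\rho\|f\|\|g\|\ge(1-\rho)(\|f\|^2+\|g\|^2)\ge m_0\|u\|^2.\qquad\square$$

### C.2 Proof of Lemma B.2

Write $\theta^\circ=\bar\theta(c)$, $e=e(\theta)$ and $v=\theta+\theta^\circ=2\theta^\circ+\Delta$.

**Step 1: The error.** By both parts of Lemma B.1,
$$\|\mathcal B(v,u)\|\ge(\sqrt{m_0}-C_Q\|\Delta\|)\,\|u\|\qquad\text{for all }u\in N_c. \tag{8}$$
So $\mathcal B(v,\cdot)$ is injective on the hyperplane $N_c$, and in particular $v\neq0$. By (5) this map annihilates the nonzero vector $Jv$, so $Jv\notin N_c$. We can therefore choose $\tau\in\mathbb R$ with $u=\Delta+\tau Jv\in N_c$.

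By (5) and (7), $\mathcal B(v,u)=e$. By (7), $\Delta\perp Jv$, so $\|u\|\ge\|\Delta\|$. Now (8) gives
$$\|e\|\ge(\sqrt{m_0}-C_Q\|\Delta\|)\|\Delta\|\ge\nu\|\Delta\|+C_Q\|\Delta\|^2. \tag{9}$$

**Step 2: The gradient.** Since $2\theta=v+\Delta$, equation (6), Lemma B.1(i) and (9) give
$$\langle\nabla\mathcal L(\theta),\Delta\rangle=\langle e,\,e+\mathcal B(\Delta,\Delta)\rangle\ge\|e\|\big(\|e\|-C_Q\|\Delta\|^2\big)\ge\nu\|e\|\|\Delta\|.\qquad\square$$

### C.3 Proof of Lemma B.3

Write $\theta^\circ=\bar\theta(c)$ and $\bar\theta=\bar\theta(c')$, and put $k=\frac{c-c'}{c+c'}\in(-1,1)$. Then $c-c'=k(c+c')$ and $\frac1c-\frac1{c'}=-k(\frac1c+\frac1{c'})$. In other words, $\theta^\circ-\bar\theta=kJ(\theta^\circ+\bar\theta)$. It follows that
$$(\theta-\theta^\circ)+kJ(\theta+\theta^\circ)=(\theta-\bar\theta)+kJ(\theta-\bar\theta).$$
The two terms on the left are orthogonal by (7), so the left side has norm at least $\|\theta-\theta^\circ\|$. The right side has norm at most $2\|\theta-\bar\theta\|$. $\square$

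## Appendix D. Proof of Proposition 3.1

We have $HH^\top=\operatorname{diag}(n\hat\Sigma,\tilde w\tilde w^\top)$, and the last column of $PH$ is $(P_{12}\tilde w;P_{22}\tilde w)$. So for arbitrary weights,
$$\mathsf{TF}(H)=w+\bar V_{21}\hat\Sigma P_{12}\tilde w+\tfrac1n\bar V_{22}\tilde w\tilde w^\top P_{22}\tilde w.$$
Entries that do not appear here have zero gradient. The last term is bilinear in $(P_{22},\bar V_{22})$, so it and its derivative vanish when both blocks are zero. By uniqueness of solutions, both blocks stay zero. Finally,
$$(c^{-1}V^\star)\hat\Sigma(cP^\star)\tilde w=\frac1n\sum_i(V^\star x_i)(x_i^\top P^\star\tilde w)=\frac\alpha n\sum_i\delta_i\phi_i.\qquad\square$$

## Appendix E. Proof of Theorem 3.1

**Step 1: Conservation.** By (5) and (6),
$$\frac{d}{dt}h(\theta)=-2\langle\nabla\mathcal L(\theta),J\theta\rangle=-4\langle e(\theta),\mathcal B(\theta,J\theta)\rangle=0.$$
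So every $\theta(t)$ has the same matched optimum $\theta^\circ$. Put $\Delta(t)=\theta(t)-\theta^\circ$.

**Step 2: Contraction.** As long as $\|\Delta\|<\sqrt{m_0}/(2C_Q)$, Lemma B.2 gives $\frac d{dt}\|\Delta\|^2=-2\langle\nabla\mathcal L,\Delta\rangle\le0$. Since $\|\Delta\|$ starts below this threshold, it never exceeds $\|\Delta(0)\|$. The solution is thus bounded and exists for all $t\ge0$. Moreover, Lemma B.2 applies at all times with the $\nu$ of the theorem.

The first inequality of that lemma says $\mathcal L\ge\frac{\nu^2}2\|\Delta\|^2$. The second, with Cauchy–Schwarz, gives $\|\nabla\mathcal L\|\ge\nu\|e\|$; this also holds when $\Delta=0$, since then $e=0$. Hence
$$\frac d{dt}\|\Delta\|^2\le-2\nu\|e\|\|\Delta\|\le-2\nu^2\|\Delta\|^2,\qquad \frac d{dt}\mathcal L=-\|\nabla\mathcal L\|^2\le-2\nu^2\mathcal L.$$
Integrating these two inequalities completes the proof. $\square$

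## Appendix F. Proof of Theorem 3.2

**Step 1: Part (b).** Let $\bar\theta$ be a point of $\mathfrak M_{I_0}$ nearest to $\theta(0)$, and let $\varepsilon=\|\theta(0)-\bar\theta\|<\eta/5$. By the definition of $\eta$, the open ball of radius $\eta$ about $\bar\theta$ lies in $\mathcal T_r(I)$. By Lemma B.3, the matched optimum $\theta^\circ$ of $\theta(0)$ satisfies
$$\|\theta(0)-\theta^\circ\|\le2\varepsilon,\qquad \|\theta^\circ-\bar\theta\|\le3\varepsilon.$$
We check the two hypotheses of Theorem 3.1.

First, $\theta^\circ=\bar\theta(c)$ lies in the tube, so $\bar\theta(c)-\bar\theta(c')\in N_{c'}$ for some $c'\in I$. The function
$$y\mapsto\langle\bar\theta(y),J\bar\theta(c')\rangle=yc'\|P^\star\|^2-(yc')^{-1}\|V^\star\|^2$$
therefore takes the same value at $c$ and $c'$. It is strictly increasing, so $c=c'$ and $\theta^\circ\in\mathfrak M_I$.

Second, $\eta\le r$. Indeed, $\mathfrak M$ lies in a two-dimensional proper subspace of $\Theta$. Moving from $\bar\theta$ by $r$ perpendicularly to this subspace gives a point at distance $r$ from $\mathfrak M$, which is outside the tube. Thus $4\varepsilon<r$, and
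$$\nu\ge\sqrt{m_0}-4C_Q\varepsilon>\sqrt{m_0}-C_Qr>\tfrac23\sqrt{m_0}.$$

Theorem 3.1 now gives global existence and convergence to $\theta^\circ$, with
$$\mathcal L(\theta(t))\le e^{-2\nu^2t}\mathcal L(\theta(0)),\qquad\|\theta(t)-\theta^\circ\|\le\frac{\sqrt2}{\nu}\sqrt{\mathcal L(\theta(0))}\,e^{-\nu^2t}.$$
Here $\nu^2\ge4m_0/9$ and $\sqrt2/\nu\le3/\sqrt{2m_0}$. The flow stays in the tube because
$$\|\theta(t)-\bar\theta\|\le\|\theta(0)-\theta^\circ\|+\|\theta^\circ-\bar\theta\|\le5\varepsilon<\eta.$$

**Step 2: Part (a).** It remains to compare constants. Since $R$ is a submatrix of $\hat\Sigma$, its Frobenius norm is at most $B_\Sigma$. Taking traces in (A2) and (A3) gives $(d+1)\kappa_{\tilde w}\le B_{\tilde w}^2$ and $(2d+1)\kappa_R\le B_\Sigma^2$. Hence
$$\chi:=\frac{M_0}{m_0}\ge\frac{B_\Sigma^2B_{\tilde w}^2}{\kappa_R\kappa_{\tilde w}}\ge(d+1)(2d+1)\ge6.$$
Dropping the terms in $r$ from the definitions gives $\mu_r\le m_0/\chi$ and $K_r\ge\sqrt{2M_0}$. Therefore
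$$\frac{K_r(\sqrt{M_0}+C_Qr)}{\sqrt2\,\mu_r}\ge\chi^2>4,\qquad \mu_r\le\frac{m_0}{\chi}<\frac{4m_0}9,\qquad \frac{K_r}{\mu_r}\ge\frac{2\chi^{3/2}}{\sqrt{2m_0}}>\frac3{\sqrt{2m_0}}.$$
By the first inequality, (4) implies the hypothesis of (b). By the other two, the conclusions of (b) imply those of (a). The first two also give the improvement factors stated in Section 1. $\square$

## Appendix G. Proof of Theorem 3.3

The form of the SARSA update was used in three places, which we check in turn.

1. **Proposition 3.1.** The block computation is unchanged. We now have $V^\star x_i=D\psi_i$ and $x_i^\top P^\star\tilde w=\delta_i$, so $V^\star\hat\Sigma P^\star\tilde w$ is the increment in (2).

2. **Lemma B.1.** The bound $\|x_i\|^2\le B_\Sigma$ holds with the new $B_\Sigma$, which gives (i). In (ii) we have $f=c^{-1}DRU\tilde w$, so $\|f\|^2\ge c^{-2}\min(\alpha,\beta)^2\kappa_R\kappa_{\tilde w}\|U\|^2$. The modified (A5) again says $\langle f,g\rangle\ge-\rho\|f\|\|g\|$.

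3. **Step 2 of Appendix F.** The rows of $R$ are still distinct rows of $\hat\Sigma$, so taking traces gives $\chi\ge(d+m+1)(2d+m+1)\ge6$. The bound $K_r\ge\sqrt{2M_0}$ holds because $\alpha^2m+\beta^2d\ge\max(\alpha,\beta)^2$.

All other steps apply without change. $\square$
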